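\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Square Root of Wishart Matrices:\\ A Short Proof of the Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V$ be the symmetric square root of a $p\times p$ standard Wishart matrix with $m$ degrees of freedom. Liu showed that, for fixed $p$, the matrix $V-\sqrt m\,I$ converges in distribution to one half of a Gaussian Wigner matrix, and that the 1-Wasserstein distance is $O(p^{5/2}/\sqrt m)$ when $m\ge 2p$. We give a short proof of both statements by an explicit coupling. Besides the Bartlett decomposition, it needs one quadratic matrix identity and the sign of one derivative. It uses no Taylor expansion, truncation, central limit theorem or Stein's method, and it gives the smaller bound $3p^2/\sqrt m$ for all integers $m\ge p$. A further computation shows that, in the same range, the distance has exact order $p^{3/2}/\sqrt m$.
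\end{abstract}

\section{Introduction}

A Wishart matrix has two natural square roots. The triangular one is described by the Bartlett decomposition \citep{Bar}, and in the standard case its entries are independent. The symmetric one has dependent entries. \citet{Liu} computed its density, proved that it is asymptotically Gaussian, and obtained an explicit rate of convergence. This paper gives a simpler proof of the limit theorem together with its rate.

We first describe the related work. The Gaussian approximation of the standard Wishart matrix itself, in dimension $p$ with $m$ degrees of freedom, is well understood. It holds in total variation when $p^3/m\to0$ (\citealp{JL}; \citealp{BDER}; see also \citealp{RR} and \citealp{Mey}). In the 1-Wasserstein distance, \citet{NZ} obtained a bound of order $p^{3/2}/\sqrt m$ by the Malliavin--Stein method, and \citet{GO} treated general scale matrices by a matrix version of Stein's method. Perturbation expansions of the matrix square root and the matrix modulus are given by \citet{DN} and \citet{Car}. We use none of these results.

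For the symmetric square root, the limit at fixed $p$ follows from the multivariate central limit theorem and the delta method, as Liu observes, but that argument gives no rate. The only proof with a rate that we know is Liu's. It develops the binomial series for the matrix square root and applies it on the event that the Bartlett factor is close to $\sqrt m\,I$. The complementary event is handled by tail estimates. The diagonal entries then require a second truncation, into three cases, and a quantitative central limit theorem from Stein's method.

We keep Liu's starting point, which is to compare the symmetric square root with the symmetric part of the Bartlett factor. Two observations replace the rest of the argument.
\begin{enumerate}
\item The difference between these two matrices has an exact formula, which yields a second-order bound with no smallness assumption (Lemma~\ref{lem:matrix}). There is thus no series and no exceptional event.
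\item A chi variable with $k$ degrees of freedom can be coupled so that it always lies above a $\N(\sqrt{k-1},\frac12)$ variable (Lemma~\ref{lem:chi}). The expected distance between the two is then the difference of their means, so no limit theorem is needed.
\end{enumerate}

We now fix the setting.

\begin{definition}
Let $X$ be a $p\times m$ matrix with independent $\N_p(\boldsymbol 0,\Sigma)$ columns, where $\Sigma>0$. The law of $XX^\top$ is the Wishart distribution $W_p(m,\Sigma)$. The standard Wishart distribution is $W_p(m):=W_p(m,I)$.
\end{definition}

Throughout, $m\ge p\ge1$ are integers, and $A^{\frac12}$ is the positive semidefinite square root of a positive semidefinite matrix $A$. We write $|A|$ for the determinant, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. The Frobenius norm is submultiplicative and does not depend on the choice of orthonormal basis. For symmetric $A$, the vector $A_{up}\in\R^{p(p+1)/2}$ lists the diagonal entries and then the entries above the diagonal, so that $\|A_{up}\|\le\|A\|$.

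A Gaussian Wigner matrix $G$ is a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, with law $\N(0,2)$ on the diagonal and $\N(0,1)$ above it. The limit vector is
\begin{equation*}
\boldsymbol Z':=\tfrac12G_{up}\sim
\N_{p(p+1)/2}\left(\boldsymbol 0,\begin{pmatrix}\frac12I_p&0\\0&\frac14I_{p(p-1)/2}\end{pmatrix}\right).
\end{equation*}

Section~\ref{sec:exact} records the exact density and is independent of the rest. Section~\ref{sec:asym} contains the whole of the new proof. Section~\ref{sec:rate} reads off Liu's Wasserstein bound and then, as a supplement, finds the exact order of the distance. Section~\ref{sec:concl} concludes.

\section{Exact distribution of $(W_p(m))^{\frac12}$}\label{sec:exact}

For completeness we recover the density in \citet[Theorem 2.3]{Liu}. Nothing in this section is new: the differentiation below is standard, and the Jacobian is known even for singular matrices \citep{DG}.

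\begin{theorem}
If $W\sim W_p(m,\Sigma)$, then $V=W^{\frac12}$ has density
\begin{equation*}
2^p\,C\,|V|^{m-p}\exp\left(-\tfrac12\tr(\Sigma^{-1}V^2)\right)\prod_{i<j}(\delta_i+\delta_j),\qquad V>0.
\end{equation*}
Here $\delta_1,\dots,\delta_p$ are the eigenvalues of $V$, $C^{-1}=2^{mp/2}\Gamma_p(m/2)|\Sigma|^{m/2}$, and $\Gamma_p$ is the multivariate Gamma function.
\end{theorem}

\begin{proof}
The density of $W$ is $C|W|^{(m-p-1)/2}\exp(-\frac12\tr(\Sigma^{-1}W))$ on $W>0$ \citep[Section 3.2]{Mui}. The map $V\mapsto V^2$ is a bijection of the positive definite cone, with derivative $A\mapsto VA+AV$ on symmetric matrices. Let $u_1,\dots,u_p$ be an orthonormal eigenbasis of $V$. The matrices $u_iu_j^\top+u_ju_i^\top$, $i\le j$, form an eigenbasis of this derivative, with eigenvalues $\delta_i+\delta_j$. Its determinant is therefore $2^p|V|\prod_{i<j}(\delta_i+\delta_j)$, and a change of variables gives the result.
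\end{proof}

\section{Asymptotic distribution of $(W_p(m))^{\frac12}$}\label{sec:asym}

Our main result is the following coupling. Its second assertion is Theorem 3.1 of \citet{Liu}.

\begin{theorem}\label{thm:main}
For all integers $m\ge p\ge1$, one can define $W\sim W_p(m)$ and a Gaussian Wigner matrix $G$ on the same probability space so that
\begin{equation}\label{eq:main}
\E\left\|W^{\frac12}-\sqrt m\,I-\tfrac12G\right\|\le\frac{3p^2}{\sqrt m}.
\end{equation}
In particular, for fixed $p$, $(W^{\frac12}-\sqrt m\,I)_{up}\xrightarrow{d}\boldsymbol Z'$ as $m\to\infty$.
\end{theorem}

The coupling is built on the Bartlett decomposition, which we recall with its usual proof.

\begin{proposition}[Bartlett decomposition]\label{prop:bart}
Let $L$ be a lower triangular $p\times p$ matrix with independent entries. Suppose that $L_{ij}\sim\N(0,1)$ for $i>j$, and that $L_{jj}\ge0$ with $L_{jj}^2\sim\chi^2_{m-j+1}$. Then $LL^\top\sim W_p(m)$.
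\end{proposition}

\begin{proof}
Apply Gram--Schmidt to the rows of a $p\times m$ standard Gaussian matrix $X$. This gives $X=LQ$ with $L$ lower triangular and $QQ^\top=I$, so $XX^\top=LL^\top$. Given the earlier rows, row $j$ of $X$ has independent $\N(0,1)$ coordinates along the first $j-1$ rows of $Q$, and an independent orthogonal component whose squared length is $\chi^2_{m-j+1}$. Hence $L$ has the stated law.
\end{proof}

The first lemma is deterministic. The comparison of a singular value with $a$ in its proof is in the spirit of \citet{FH}.

\begin{lemma}\label{lem:matrix}
Let $a>0$ and let $T$ be any real $p\times p$ matrix. Put $L=aI+T$ and $V=(LL^\top)^{\frac12}$. Then
\begin{equation*}
\left\|V-\frac{L+L^\top}{2}\right\|\le\frac{\|TT^\top\|}{2a}.
\end{equation*}
\end{lemma}

\begin{proof}
Expanding $TT^\top=(L-aI)(L-aI)^\top$ and using $LL^\top=V^2$, we get
\begin{equation}\label{eq:identity}
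2a\left(V-\frac{L+L^\top}{2}\right)=TT^\top-(V-aI)^2.
\end{equation}
If $u$ is a unit eigenvector of $V$ with eigenvalue $\delta$, then $\|L^\top u\|=\delta$. By the triangle inequality,
\begin{equation*}
(\delta-a)^2\le\|L^\top u-au\|^2=u^\top TT^\top u.
\end{equation*}
In an orthonormal eigenbasis of $V$, therefore, $(V-aI)^2$ is diagonal, and each of its diagonal entries lies between $0$ and the corresponding entry of $TT^\top$. Subtracting it from $TT^\top$ increases no entry in absolute value. So the right side of \eqref{eq:identity} has norm at most $\|TT^\top\|$.
\end{proof}

The second lemma is a one-sided form of the square root approximation of \citet{Fis}. Its proof is the standard argument that a monotone likelihood ratio implies stochastic order \citep[Section 1.C]{SS}. Normal bounds for chi-squared tails go back at least to \citet{Wal}, and we claim no priority for the inequality itself.

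\begin{lemma}\label{lem:chi}
For every integer $k\ge1$, there are random variables $c\ge0$ and $z$ such that $c^2\sim\chi^2_k$, $z\sim\N(0,\frac12)$ and
\begin{equation*}
c\ge\sqrt{k-1}+z.
\end{equation*}
Moreover, $\sqrt{k-1}\le\E c\le\sqrt k$.
\end{lemma}

\begin{proof}
Put $b=\sqrt{k-1}$. The required densities of $c$ and $b+z$ are $f(x)\propto x^{b^2}e^{-x^2/2}1_{x>0}$ and $g(x)\propto e^{-(x-b)^2}$. For $x>0$,
\begin{equation*}
\frac{d}{dx}\log\frac{f(x)}{g(x)}=\frac{b^2}{x}-x+2(x-b)=\frac{(x-b)^2}{x}\ge0.
\end{equation*}
Thus $f/g$ is nondecreasing on $\R$, and $f-g$ is first nonpositive and then nonnegative. Since $f-g$ has integral zero, the distribution functions satisfy $F_f\le F_g$. Take $c=F_f^{-1}(U)$ and $b+z=F_g^{-1}(U)$, with $U$ uniform on $(0,1)$. Then $c\ge b+z$, and so $b\le\E c\le(\E c^2)^{1/2}=\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $1\le j\le p$, take independent pairs $(c_j,z_j)$ from Lemma~\ref{lem:chi} with $k=m-j+1$. Independently of these, take independent $n_{ij}\sim\N(0,1)$ for $i>j$. Let $L$ be lower triangular with $L_{jj}=c_j$ and $L_{ij}=n_{ij}$, and let $G$ be symmetric with $G_{jj}=2z_j$ and $G_{ij}=n_{ij}$. Then $G$ is a Gaussian Wigner matrix, and $W:=LL^\top\sim W_p(m)$ by Proposition~\ref{prop:bart}.

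The matrix $D:=\frac12(L+L^\top)-\sqrt m\,I-\frac12G$ is diagonal, with
\begin{equation*}
D_{jj}=\left(c_j-\sqrt{m-j}-z_j\right)-\left(\sqrt m-\sqrt{m-j}\right).
\end{equation*}
The first bracket is nonnegative and has mean at most $\sqrt{m-j+1}-\sqrt{m-j}$. These bounds sum over $j$ to $\sqrt m-\sqrt{m-p}\le p/\sqrt m$. The second bracket lies in $[0,p/\sqrt m]$. Hence $\E\|D\|\le(p+p^{3/2})/\sqrt m$. With $T:=L-\sqrt m\,I$, Lemma~\ref{lem:matrix} now gives
\begin{equation}\label{eq:master}
\E\left\|W^{\frac12}-\sqrt m\,I-\tfrac12G\right\|\le\frac{\frac12\E\|TT^\top\|+p+p^{3/2}}{\sqrt m}.
\end{equation}
Since $\sqrt m\,\E c_j\ge\sqrt{m(m-j)}\ge m-j$, we have
\begin{equation}\label{eq:second}
\E T_{jj}^2=(m-j+1)-2\sqrt m\,\E c_j+m\le j+1.
\end{equation}
So row $j$ of $T$ has expected squared norm at most $(j-1)+(j+1)=2j$, and
\[
\E\|TT^\top\|\le\E\|T\|^2\le p(p+1)\le2p^2.
\]
Substituting in \eqref{eq:master} proves \eqref{eq:main}. For fixed $p$, the bound tends to zero and the law of $G$ does not depend on $m$, which gives the convergence in distribution.
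\end{proof}

\section{Convergence rate of $(W_p(m))^{\frac12}$}\label{sec:rate}

We measure the rate in the same metric as \citet{Liu}.

\begin{definition}
The 1-Wasserstein distance $d_W(\boldsymbol X,\boldsymbol Y)$ between integrable random vectors is the supremum of $|\E h(\boldsymbol X)-\E h(\boldsymbol Y)|$ over all real functions $h$ that are $1$-Lipschitz for the Euclidean norm. For $W\sim W_p(m)$, we write
\begin{equation*}
\Delta_{m,p}:=d_W\left(\left(W^{\frac12}-\sqrt m\,I\right)_{up},\boldsymbol Z'\right).
\end{equation*}
\end{definition}

The next statement contains Theorem 4.1 of \citet{Liu}, which gives the rightmost bound for $m\ge2p$.

\begin{theorem}\label{thm:rate}
For all integers $m\ge p\ge1$,
\begin{equation*}
\Delta_{m,p}\le\frac{3p^2}{\sqrt m}
<\frac1{\sqrt m}\left(42p^{\frac52}+9p^{\frac94}+18p^2+75p^{\frac32}+15p^{\frac54}+56p\right).
\end{equation*}
\end{theorem}

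\begin{proof}
Under any coupling, $d_W(\boldsymbol X,\boldsymbol Y)\le\E\|\boldsymbol X-\boldsymbol Y\|$. Apply \eqref{eq:main} and $\|A_{up}\|\le\|A\|$.
\end{proof}

This completes the proof of Liu's theorems. The rest of the section addresses the problem of sharper Wasserstein bounds, which is raised at the end of that paper.

\begin{theorem}\label{thm:sharp}
For all integers $m\ge p\ge1$,
\begin{equation*}
\frac{p^{3/2}}{50\sqrt m}\le\Delta_{m,p}\le\frac{6p^{3/2}}{\sqrt m}.
\end{equation*}
\end{theorem}

For the upper bound we keep the same coupling and avoid the lossy step $\|TT^\top\|\le\|T\|^2$.

\begin{lemma}\label{lem:fourth}
The matrix $T$ in the proof of Theorem~\ref{thm:main} satisfies $\E\|TT^\top\|^2\le62p^3$.
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_p$ be the rows of $T$, so that $\|TT^\top\|^2=\sum_{i,j}\langle t_i,t_j\rangle^2$. Suppose that $i>j$. The row $t_j$ is supported on the first $j$ coordinates, where $t_i$ is standard Gaussian and independent of $t_j$. Hence $\E\langle t_i,t_j\rangle^2=\E\|t_j\|^2\le2p$, and the terms with $i\ne j$ contribute at most $2p^3$.

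Now fix $j$, and put $r=j-1$ and $k=m-r$. The second, third and fourth central moments of $\chi^2_k$ are $2k$, $8k$ and $12k^2+48k$. Since $|T_{jj}|\le|c_j^2-m|/\sqrt m$ and $k,r\le m$,
\begin{equation*}
\E T_{jj}^4\le\frac{\E(c_j^2-k-r)^4}{m^2}=\frac{12k^2+48k-32kr+12kr^2+r^4}{m^2}\le60+12r+r^2.
\end{equation*}
The variable $\|t_j\|^2$ is the sum of $T_{jj}^2$ and an independent $\chi^2_r$ variable, which is zero if $r=0$. By \eqref{eq:second}, $\E T_{jj}^2\le r+2$. Therefore
\begin{equation*}
\E\|t_j\|^4\le r(r+2)+2r(r+2)+(60+12r+r^2)=4r^2+18r+60\le60j^2.
\end{equation*}
The terms with $i=j$ thus contribute at most $60p^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Lemma~\ref{lem:fourth} gives $\E\|TT^\top\|\le8p^{3/2}$, and the upper bound follows from \eqref{eq:master}.

For the lower bound, put $H=W^{\frac12}-\sqrt m\,I$. The matrix $W-mI=2\sqrt m\,H+H^2$ has mean zero, so $\E\tr H=-\E\|H\|^2/(2\sqrt m)$. The $1$-Lipschitz function $h(x)=(x_1+\dots+x_p)/\sqrt p$ therefore gives
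\begin{equation}\label{eq:lower}
\Delta_{m,p}\ge\frac{\E\|H\|^2}{2\sqrt{mp}}.
\end{equation}
Let $q=p(p+1)/2$. Each coordinate of $\boldsymbol Z'$ has mean absolute value at least $1/\sqrt{2\pi}$, so the Cauchy--Schwarz inequality yields $\E\|\boldsymbol Z'\|\ge\sqrt{q/(2\pi)}>p/4$. The $1$-Lipschitz function $h(x)=\|x\|$ then gives
\[
\E\|H\|\ge\E\|H_{up}\|\ge\frac p4-\Delta_{m,p}.
\]
If $\Delta_{m,p}\le p/20$, it follows that $\E\|H\|^2\ge p^2/25$, and \eqref{eq:lower} gives the lower bound. Otherwise $\Delta_{m,p}>p/20\ge p^{3/2}/(20\sqrt m)$, because $m\ge p$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The Gaussian limit of the symmetric square root of a standard Wishart matrix and its rate of convergence both follow from one coupling of the Bartlett factor. The identity \eqref{eq:identity} controls the nonlinearity of the square root, and a stochastic ordering controls the diagonal. For integers $m\ge p$ and the centering $\sqrt m\,I$, this coupling attains the 1-Wasserstein distance up to an absolute constant, and the distance tends to zero exactly when $p^3/m\to0$. Our lower bound uses the bias of this centering, and we make no claim of optimality for other centerings or other metrics.

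\end{document}
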